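\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,bbm,enumitem}
\usepackage[authoryear]{natbib}
\usepackage[a4paper,margin=2.54cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\setenumerate[0]{label=(\roman*)}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathcal F}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbbm 1}
\newcommand{\one}{\mathbf 1}
\newcommand{\Id}{\mathrm{Id}}
\allowdisplaybreaks

\title{Estimating a high-dimensional Lévy measure\\ based on discrete observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

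\begin{document}
\maketitle

\begin{abstract}
\noindent Convergence rates for the jump distribution of a discretely observed Lévy process have so far been studied in fixed dimension. We determine what the dimension costs. A $d$-dimensional Lévy process is observed with step $\delta$ up to time $T$. Its components have activity index at most $\alpha\in[0,2]$ and their dependence is arbitrary. For fixed $\delta$ and $\alpha\ne1/2$, the tail integrals of the Lévy measure can be estimated consistently if and only if $d=o((\log T)^{2\wedge(1/\alpha)})$. For $\alpha>1/2$ the minimax risk has the exact order $1\wedge d(\log T)^{-1/\alpha}$. For $\alpha\notin[1/2,1]$ we find the boundary at all sampling frequencies: consistency is possible if and only if $\delta d=o(\log^2T)$ and $\delta d^\alpha=o(\log T)$. The upper bounds are attained by a spectral estimator whose test function is built by recursive amplitude amplification.
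\end{abstract}

\noindent\textbf{Keywords:} Lévy processes, tail integrals, high-dimensional statistics, spectral methods, minimax lower bounds, low-frequency, high-frequency

\smallskip
\noindent\textbf{MSC 2020:} 62G05, 62C20, 62M15, 60G51

\section{Introduction}

Multivariate Lévy processes describe shocks that hit several assets, insurance lines or sensors at once. The basic quantity is the rate of jumps whose components all exceed given thresholds. These tail integrals play the role of a distribution function for the Lévy measure, and Lévy copulas are defined through them, see \citet{KT}. If the path is observed continuously up to time $T$, counting jumps estimates a tail integral with error $T^{-1/2}$ in any dimension. If only increments over a step $\delta$ are available, each of the $d$ components of a jump is perturbed by the rest of the process. We ask how many components can then be handled.

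For fixed dimension much is known. \citet{NR09} showed that the low-frequency regime, where $\delta$ is fixed, leads to an ill-posed inverse problem. Limit theorems for onedimensional tail integrals are due to \citet{NR12} and, in the high-frequency regime $\delta\to0$, to \citet{NRST}. Multivariate tail integrals and Lévy copulas were estimated by \citet{BV} at high frequency and by \citet{Palmes} at low frequency. For larger dimensions, \citet{EIT} and \citet{BEV} impose a graphical structure on the jumps, and \citet{BT} estimate the volatility matrix.

Our starting point is \citet{Steffen}, who developed the spectral method in $\R^d$ for both regimes. He estimates the Lévy density and, under unknown dependence structures, integrals of test functions. When the characteristic function decays like $\exp(-r|u|^\alpha)$, his low-frequency rates are powers of $(\log T)^{-1/\alpha}$, and he observes that the dimension affects only the constant. With a logarithmic rate, however, this constant decides whether anything can be learned. It is not tracked there, and already for independent components the characteristic function by which the method divides is exponentially small in $d$.

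We determine the effect of the dimension for tail integrals. Unlike densities, they suffer no curse of dimensionality under continuous observation, so the whole effect is due to discrete sampling. All assumptions concern the onedimensional marginals. Two obstructions appear. A noise factor common to all components forces $\delta d^\alpha=o(\log T)$, and dependent large jumps force $\delta d=o(\log^2T)$. We show that these conditions are also sufficient: at low frequency for every $\alpha\ne1/2$, and at all frequencies for $\alpha\notin[1/2,1]$. The latter range covers compound Poisson and gamma-type marginals, as well as processes with a Brownian component and arbitrary small jumps. For $\alpha>1/2$, the constant in front of $(\log T)^{-1/\alpha}$ is of exact order $d$. We are not aware of earlier minimax results for Lévy measures in growing dimension.

The main task is to approximate the indicator of an orthant with frequencies at which the characteristic function is not too small. Here we borrow from query complexity. The exponent $\sqrt d$ is that of approximate inclusion-exclusion, see \citet{LN}, and we use its sharp form by \citet{BCWZ}. The recursion behind our test function is the amplitude amplification of \citet{BHMT}, nested as in \citet{HMW} and \citet{Ambainis}. A Bernstein inequality for Lévy generators turns it into a variance bound. The closest statistical result is on population recovery, where \citet{PSW} find the sample complexity $\exp(\Theta(d^{1/3}))$ under known independent bit flips. Their lower bounds, like one of ours, come from a dual approximation problem. See also \citet{Chen} on recovering a high-dimensional distribution from Fourier measurements. In our problem the noise is unknown and dependent, and it acts at all scales.

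Section~\ref{sec:results} contains the estimator, the main results and the tools behind them. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:proofs} the proofs.

\section{Estimation method and main results}\label{sec:results}

Let $(L_t)_{t\ge0}$ be a square-integrable Lévy process in $\R^d$ with triplet $(\Sigma,\gamma,\nu)$. We observe
\[
Y_k=L_{k\delta}-L_{(k-1)\delta},\qquad k=1,\dots,n,
\]
where $0<\delta\le1$, and set $T=n\delta$. The characteristic function of $Y_1$ is $\varphi=\e^{\delta\psi}$ with
\[
\psi(u)=\ii\langle\gamma,u\rangle-\tfrac12\langle u,\Sigma u\rangle+\int\big(\e^{\ii\langle u,x\rangle}-1-\ii\langle u,x\rangle\big)\,\nu(\dd x).
\]
Write $\nu_j$ for the Lévy measure of the $j$-th component, $Y_{k,j}$ for the $j$-th entry of $Y_k$ and $\one=(1,\dots,1)$. The target is the tail integral
\[
U(a)=\nu(B_a),\qquad B_a=\prod_{j=1}^d(a_j,\infty),\qquad a\in[1,\infty)^d.
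\]
Other orthants and thresholds are obtained by reflecting and rescaling the components.

A trigonometric polynomial is a finite sum $g=\sum_um_u\e^{\ii\langle u,\cdot\rangle}$ with arbitrary real frequencies, and $\|g\|_A=\sum_u|m_u|$. In one variable it has \emph{type} $s$ if its frequencies lie in $[-s,s]$. Types are always taken to be at least $1$. For real $g$ with $g(0)=0$,
\begin{equation}\label{eq:theta}
\vartheta(g):=-\ii\sum_um_u\,\partial_1\psi(u)=(\Sigma\nabla g(0))_1+\int x_1g(x)\,\nu(\dd x).
\end{equation}
Following the spectral method, we use $\partial_1\psi=\partial_1\varphi/(\delta\varphi)$ and plug in empirical versions. With $N=\lfloor n/2\rfloor$ and a cut-off $M\ge1$, let
\[
\widehat\eta(u)=\frac1{N\delta}\sum_{k=1}^NY_{k,1}\e^{\ii\langle u,Y_k\rangle},\qquad
\widehat\varphi(u)=\frac1N\sum_{k=N+1}^{2N}\e^{\ii\langle u,Y_k\rangle},
\]
\begin{equation}\label{eq:estimator}
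\widehat\vartheta(g)=\operatorname{Re}\sum_um_u\frac{\widehat\eta(u)}{\widehat\varphi(u)}\ind_{\{|\widehat\varphi(u)|\ge1/(2M)\}}.
\end{equation}
We estimate $U(a)$ by $\widehat\vartheta(g)$, where $x_1g(x)$ approximates $\ind_{B_a}(x)$. The choice of $g$ is discussed in Section~\ref{sec:tools}.

\subsection{Convergence rates}

For $\alpha\in[0,2]$ and $R>0$, let $\mathcal E_d(\alpha,R)$ consist of all triplets such that, for every $j$, the measure $\nu_j$ has a density bounded by $R$ on $[1/2,\infty)$ and
\begin{equation}\label{eq:class}
|\gamma_j|\le R,\qquad\Sigma_{jj}+\int t^2\,\nu_j(\dd t)\le R,\qquad
\Sigma_{jj}s^2+\int(1\wedge s^2t^2)\,\nu_j(\dd t)\le Rs^\alpha\quad\text{for all }s\ge1.
\end{equation}
Nothing is assumed about the dependence, and $\nu$ may be singular. Up to constants, the last condition says that the marginal characteristic functions of $L_1$ decay no faster than $\exp(-r|u|^\alpha)$. It is redundant for $\alpha=2$ and forces $\Sigma=0$ for $\alpha<2$. For $\alpha=0$ each component is a compound Poisson process with drift and intensity at most $R$. The classes increase with $\alpha$.

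The minimax risk and the time horizon needed for accuracy $\eps$ are
\[
\mathcal R_n=\sup_{a\in[1,\infty)^d}\inf_{\widehat U}\sup_{\mathcal E_d(\alpha,R)}\E|\widehat U-U(a)|,\qquad
T^*(\eps)=\delta\min\{n:\mathcal R_n\le\eps\}.
\]
Under continuous observation, the horizon $R\eps^{-2}$ suffices for every $d$. Throughout, positive constants $c,C,\eps_0$ and those hidden in $\lesssim$ depend only on $\alpha$ and $R$. Constants $C_\eps$ may also depend on $\eps$.

\begin{thm}\label{thm:main}
Let $d\ge1$, $0<\delta\le1$ and $0<\eps\le\eps_0$.
\begin{enumerate}
\item[(S)] If $\alpha>1/2$, then
\[
c\max\big\{\eps^{-2},\exp\big(c\delta(d/\eps)^\alpha\big)\big\}\le T^*(\eps)\le C\eps^{-2}\exp\Big(C\delta(d/\eps)^\alpha+C\ind_{\{\alpha\le1\}}\sqrt d\log^2(d/\eps)\Big).
\]
\item[(M)] If $\alpha<1/2$, then with $\Pi=\delta d\wedge\sqrt{\delta d\log(1/\eps)}$
\[
c\eps^{-2}\exp(c\Pi)\le T^*(\eps)\le C_\eps\exp\big(C_\eps\sqrt{\delta d}\big).
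\]
For $\alpha=0$, moreover, $T^*(\eps)\le C\eps^{-2}\exp(C\Pi)$.
\end{enumerate}
Both lower bounds hold for every $\alpha\in[0,2]$.
\end{thm}

\begin{cor}\label{cor:main}
Let $d$ and $\delta$ depend on $n$ in such a way that $T\to\infty$.
\begin{enumerate}
\item Suppose that $\alpha\notin[1/2,1]$, or that $\alpha\ne1/2$ and $\delta$ is fixed. Then $\mathcal R_n\to0$ if and only if
\begin{equation}\label{eq:criterion}
\delta d=o(\log^2T)\qquad\text{and}\qquad\delta d^\alpha=o(\log T).
\end{equation}
\item Suppose that $\alpha>1$ and $d\delta^{1/\alpha}\ge T^{\omega-1/2}$ for some $\omega>0$, or that $\alpha>1/2$ and $\delta$ is fixed. Then
\[
\mathcal R_n\asymp1\wedge d\Big(\frac{\delta}{\log T}\Big)^{1/\alpha}.
\]
\item For $\alpha=0$, we have $\mathcal R_n=O(T^{-1/2})$ if and only if $\delta d=O(1)$.
\end{enumerate}
\end{cor}

At low frequency the critical dimension is therefore $(\log n)^2$ for $\alpha<1/2$ and $(\log n)^{1/\alpha}$ for $\alpha>1/2$. With a Brownian component it is $\sqrt{\log n}$. In fixed dimension, the line between mild and severe ill-posedness separates polynomial from exponential decay of $\varphi$. For the critical dimension it lies at $\alpha=1/2$: below this index, infinitely many small jumps do no more harm than finitely many large ones.

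\begin{rem}\label{rem:gap}
Two cases are not settled completely. For $\alpha=1/2$ and fixed $\delta$ and $\eps$, monotonicity in $\alpha$ gives only $\log T^*(\eps)=d^{1/2+o(1)}$. For $\alpha\in[1/2,1]$ and $\delta\to0$, condition \eqref{eq:criterion} is necessary, but we do not prove that it is sufficient. For $\alpha\in[1/2,1)$ we show that $\delta d=o(\log T)$ suffices, so the gap in $\delta$ is at most a factor $\log T$. Our estimator uses $\alpha$ and $R$, and we make no claim about its computational cost.
\end{rem}

\subsection{Uniform loss}

Define $T^*_\infty$ like $T^*$, but for the risk $\E\sup_{a\in[1,\infty)^d}|\widehat U(a)-U(a)|$. Clearly $T^*\le T^*_\infty$.

\begin{prop}\label{prop:uniform}
For $\eps\le\eps_0$ we have $T^*_\infty(C\eps)\le Cd\log(d/\eps)\,T^*(\eps)$.
\end{prop}

At low frequency the extra factor is absorbed by the exponentials in Theorem~\ref{thm:main}. Parts (i) and (ii) of Corollary~\ref{cor:main} then hold for the whole function $U$ in supremum norm. Part (i) also carries over whenever $d\le T^{1-\omega}$ for some $\omega>0$.

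\subsection{A risk bound for the spectral estimator and the test function}\label{sec:tools}

Bounding the error of \eqref{eq:estimator} frequency by frequency costs a factor $\|g\|_A$, which is too large at high frequency. We expand the estimator to high order instead, so that $\|g\|_A$ enters only through its logarithm.

\begin{prop}\label{prop:risk}
Let $(\Sigma,\gamma,\nu)\in\mathcal E_d(2,R)$, let $g$ be as in \eqref{eq:theta} and put $g_k=\sum_um_u\varphi(u)^{-k}\e^{\ii\langle u,\cdot\rangle}$. Suppose that $|\varphi|\ge1/M$ at all frequencies of $g$ and that $\|g_k\|_\infty\le M^k$ for all $k\ge1$. If $n\ge CM^2\log(\e+\|g\|_A)$, then
\[
\E\big[|\widehat\vartheta(g)-\vartheta(g)|^2\big]^{1/2}\le CM^2T^{-1/2}.
\]
\end{prop}

For $\alpha>1$, let $\A$ be the generator of $L_t-\gamma t$. For $\alpha<1$, let it be the generator $\A f(x)=\int(f(x+y)-f(x))\,\nu(\dd y)$ of the sum of the jumps. In both cases $g_k$ is a translate of $\e^{-k\delta\A}g$, so we have to run the semigroup backwards in time. This is possible for two kinds of functions.

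A \emph{query} of type $s$ is a block diagonal map
\[
O(x)=\bigoplus_{j=1}^dO^{(j)}(x_j)\colon\ \bigoplus_{j=1}^dH_j\to\bigoplus_{j=1}^dH_j'
\]
between Hilbert spaces. Here each $O^{(j)}$ is a trigonometric polynomial of type $s$ with bounded operators as coefficients and $\sup_t\|O^{(j)}(t)\|\le1$. A \emph{chain} is a scalar function
\[
g(x)=V_JO_J(x)V_{J-1}\cdots V_1O_1(x)V_0
\]
with queries $O_l$ and constant contractions $V_l$. Products and translates of chains are chains. The \emph{weight} of a linear combination is the sum of the absolute values of its coefficients.

\begin{lem}\label{lem:backward}
Let $(\Sigma,\gamma,\nu)\in\mathcal E_d(\alpha,R)$ and $t>0$.
\begin{enumerate}
\item If $\alpha\ne1$ and $g$ is a chain with queries of types $s_1,\dots,s_J$, then
\[
\|\e^{-t\A}g\|_\infty\le\exp\Big(Ct\Big(\sum_ls_l^{\alpha/2}\Big)^2\Big).
\]
\item Let $\alpha<1$, $W\ge\e$ and $Q\ge1$. Suppose that $\|g\|_\infty\le1$ and that $g$ is a combination of weight at most $W$ of products $\prod_lf_l(x_{j_l})$, where $|f_l|\le1$, $f_l$ has type $s_l$ and $\sum_ls_l^\alpha\le Q$. Then
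\[
\|\e^{-t\A}g\|_\infty\le\exp\big(C\sqrt{tQ\log W}+CtQ\big).
\]
\end{enumerate}
In both cases the same bound holds for $|\e^{-t\psi(u)}|$ at every frequency $u$ of $g$.
\end{lem}

To reach bias $\eps$, a product kernel smooths all $d$ coordinates at the scale $\eps/d$. This is wasteful, since few coordinates of a typical jump are that close to their thresholds. The next function uses about $\sqrt d$ factors at the coarsest scale and only a bounded number at the finest.

\begin{lem}\label{lem:approx}
Let $I$ be the least integer with $9^I\ge8d$, and let $\rho>1$, $h>0$ and $h\rho^{I-1}\le1\le X$. For a sufficiently large absolute constant $C_0$ put
\[
\ell_i=h\rho^{I-i},\qquad s_i=C_0\min\{i,I+1-i\}/\ell_i,\qquad i=1,\dots,I.
\]
There are trigonometric polynomials $\tau_i\colon\R\to[0,1]$ of type $s_i$ and period $8X$, and a function $G_h\colon\R^d\to[0,1]$, with the following properties.
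\begin{enumerate}
\item $G_h(x)\le1/4$ if $x_j\in[-X,0]$ for some $j$.
\item $1-G_h(x)\le C\sum_{j=1}^d\sum_{i=1}^I9^{i-I}(1\wedge\ell_i^2/x_j^2)$ for $x\in(0,X]^d$.
\item $G_h$ is a combination of weight at most $7^{3^I}$ of products of functions $\tau_i(x_j)$. Each product has at most $3^{I-i+1}$ factors with index $i$.
\item $G_h$ is a chain consisting of at most $6\cdot3^{I-i}$ queries of type $s_i$ for each $i$.
\end{enumerate}
\end{lem}

\section{Examples}\label{sec:examples}

Processes with variance gamma marginals whose parameters lie in a compact set belong to $\mathcal E_d(1/4,R)$ for some $R$ not depending on $d$. Whatever their dependence, their tail integrals can be estimated when $\delta d=o(\log^2T)$. Normal inverse Gaussian marginals have $\alpha=1$, and $d=o(\log n)$ suffices at low frequency. For jump diffusions with bounded marginal Lévy densities, $\delta d^2=o(\log T)$ suffices.

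\medskip
To compare with existing methods, let jumps uniform on $[1,2]^d$ arrive at a small rate $\lambda$, so that $U(\one)=\lambda$. Let each component also make independent jumps, uniform on $[-2,-1]$, at rate $\lambda$. The counting estimator $T^{-1}\sum_k\ind_{B_{\one}}(Y_k)$ has mean at most $\lambda\e^{-\lambda\delta d}+\lambda^2\delta$. Even at high frequency, it is inconsistent unless $\delta d\to0$. Moreover, $|\varphi(u)|\to\e^{-\lambda\delta(d+1)}$ as all $|u_j|\to\infty$. A spectral estimator that uses a large cube of frequencies thus divides by values below the noise level $n^{-1/2}$ once $\delta d\gg\log n$. The estimator \eqref{eq:estimator} remains consistent as long as $\delta d=o(\log^2T)$.

\section{Proofs}\label{sec:proofs}

By \eqref{eq:class}, $\nu_j(\{|t|>v\})\le Rv^{-\alpha}$ for all $v>0$. Integrating this bound and using \eqref{eq:class} again, we get for $s\ge1$ and fixed $\chi$
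\begin{equation}\label{eq:moments}
\int(1\wedge s|t|)^\chi\,\nu_j(\dd t)\lesssim s^\alpha\quad\text{if }\chi>\alpha,\qquad
\int(s|t|\wedge s^2t^2)\,\nu_j(\dd t)\lesssim s^\alpha\quad\text{if }\alpha>1.
\end{equation}

We use three classical facts. First, Bernstein's inequality $\|f'\|_\infty\le s\|f\|_\infty$ holds for $f$ of type $s$, also with operator coefficients. Second, for any period $P$ and any $s$, the Jackson kernel is a $P$-periodic trigonometric polynomial of type $s$ which is a probability density on $[-P/2,P/2]$ with second moment at most $Cs^{-2}$. Third, if $f$ has period $P$ and type $s$, then Parseval's identity gives
\begin{equation}\label{eq:parseval}
\|f\|_A\le(1+sP)^{1/2}\|f\|_\infty.
\end{equation}

We also need the following theorem of \citet{BCWZ}, see \citet[Theorem~1]{deWolf}. For $2^{-m}\le\epsilon\le1/3$, let $r(m,\epsilon)$ be the least degree of a real polynomial that approximates $z_1\cdots z_m$ within $\epsilon$ on $\{0,1\}^m$. Then, with absolute constants,
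\begin{equation}\label{eq:degree}
c_1\sqrt{m\log(1/\epsilon)}\le r(m,\epsilon)\le C\sqrt{m\log(1/\epsilon)}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

For the upper bounds it is enough to reach risk $C\eps$. If $|a|_\infty>\eps^{-1/2}$, then $U(a)\le R\eps$ and we use the estimator $0$. Assume $|a|_\infty\le\eps^{-1/2}$ from now on, and set $X=4\sqrt{d/\eps}$ and $K=\lceil\log_4(1/\eps)\rceil$. Note that $8d\le9^I<72d$ in Lemma~\ref{lem:approx}.

\subsubsection{Controlling the bias}

Fix a smooth $\kappa$ with $\kappa(t)=0$ for $t\le1/4$, $\kappa(t)=1/t$ for $t\ge1/2$ and $0\le t\kappa(t)\le1$. Cut it off smoothly between $1/\eps$ and $2/\eps$ and extend it periodically from $[-2/\eps,2/\eps]$. Then convolve with the Jackson kernel of type $1/\eps$ and subtract the value at $0$. The result $\kappa_\eps$ is bounded by $C$, vanishes at $0$ and satisfies $|\kappa_\eps'-\kappa'|\lesssim\eps$ on $[-1/\eps,1/\eps]$. Hence
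\[
|\kappa_\eps'(0)|\lesssim\eps\qquad\text{and}\qquad|\kappa_\eps(t)-\kappa(t)|\lesssim\eps|t|\quad\text{for all }t\in\R.
\]
We take $g(x)=\kappa_\eps(x_1)G(x-a)$ for a real trigonometric polynomial $G$ with $|G|\le2$. Since $\nu(\{|x|_\infty>X/2\})\le R\eps$, formula \eqref{eq:theta} yields
\begin{equation}\label{eq:bias}
|\vartheta(g)-U(a)|\lesssim\eps+\int_D|G(x-a)-\ind_{B_a}(x)|\,\nu(\dd x),\qquad D=\{x_1>1/4,\ |x|_\infty\le X/2\}.
\end{equation}
We have $\nu(D)\le16R$, and $y=x-a$ satisfies $|y|_\infty\le X-1$ on $D$. In each of the following cases, we choose $G$ so that \eqref{eq:bias} is of order $\eps$.

\medskip\noindent\emph{Case $\alpha>1/2$.} Let $\chi=2$ if $\alpha>1$, and fix $\chi\in(1,2\alpha)$ otherwise. Choose $\rho\in(3,9)$ with $\rho^\alpha>3^\chi$, and put $\beta=\log9/\log\rho\in(1,2)$. Define
\[
h=\eps/d,\qquad h_q=2^{q(\beta-1)/(2\beta)}h,\qquad t_q=(2^q-1)h,\qquad G(y)=\prod_{q=0}^KG_{h_q}(y+t_q\one).
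\]
Since $2^K\le2\eps^{-1/2}$, we have $t_K\le1/2$ and $h_q\rho^{I-1}\le1$ for small $\eps_0$, so Lemma~\ref{lem:approx} applies.

Suppose first that $x\in B_a\cap D$. Summing the two geometric series in Lemma~\ref{lem:approx}(ii), with $\rho^2>9$, gives
\[
1-G(y)\lesssim\sum_{q=0}^K\sum_{j=1}^d1\wedge\Big(\frac{h_q}{y_j+t_q}\Big)^\beta.
\]
The Lebesgue integral of the $(q,j)$-th term over $y_j>0$ is at most $Ch2^{-q(\beta-1)/2}$. By the bound on the marginal densities, these $x$ contribute at most $Cdh=C\eps$ to \eqref{eq:bias}.

For $x\in D\setminus B_a$, let $q\le K$ be maximal with $\min_jy_j\le-t_q$. Lemma~\ref{lem:approx}(i) gives $G(y)\le4^{-q-1}$, which is at most $\eps$ if $q=K$. If $q<K$, some $y_j$ lies in $(-t_{q+1},0]$. Such $x$ have $\nu$-measure at most $dR2^{q+1}h$, because $a_j-t_K\ge1/2$. Summing over $q$ again gives $C\eps$.

\medskip\noindent\emph{Case $0<\alpha<1/2$.} Choose $\rho>9$ with $\rho^\alpha<3$, and let $G=G_h^K$ with $h=\eps\rho^{-I}/K$. On $D\setminus B_a$ we have $G(y)\le4^{-K}\le\eps$. By Lemma~\ref{lem:approx}(ii), the set $B_a\cap D$ contributes at most
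\[
CKd\sum_i9^{i-I}\ell_i\lesssim\eps\sum_i(9/\rho)^i\lesssim\eps.
\]

\medskip\noindent\emph{Case $\alpha=0$.} By \eqref{eq:degree} and symmetrization, there is a symmetric multilinear polynomial $p$ of degree $r\lesssim\sqrt{d\log(1/\eps)}$ with $|p(z)-z_1\cdots z_d|\le\eps$ on $\{0,1\}^d$, and hence on $[0,1]^d$. For $\eps<2^{-d}$ we take the product itself. By symmetry, the weight of $p$ in the monomial basis equals that of $t\mapsto p(t\one)$. This polynomial has degree at most $r$ and is bounded by $2$ on $[0,1]$, so its weight is at most $C^r$.

Let $\tau$ be the convolution of the $8X$-periodic indicator of $[0,4X]$ with the Jackson kernel of type $d/\eps$, and put $G(y)=p(\tau(y_1),\dots,\tau(y_d))$. By Chebyshev's inequality, on $D$,
\[
|G(y)-\ind_{B_a}(x)|\lesssim\eps+\sum_{j=1}^d1\wedge\Big(\frac{\eps}{dy_j}\Big)^2.
\]
Each term of the sum has integral at most $C\eps/d$ over $D$. Indeed, for $x_j\ge1/2$ we use the density bound, and otherwise $|y_j|\ge1/2$.

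\subsubsection{Controlling the stochastic error}

In all cases, $g$ is a combination of weight at most $\exp(CK\sqrt d)$ of products of at most $CK\sqrt d$ univariate factors. These factors are bounded by $1$, and their types and periods are polynomial in $d/\eps$. Thus \eqref{eq:parseval} gives
\begin{equation}\label{eq:wiener}
\log(\e+\|g\|_A)\lesssim\sqrt d\log^2(d/\eps)\lesssim d/\eps.
\end{equation}
Every $M$ chosen below satisfies $\delta d\lesssim M$. Consequently $T\ge CM^4\eps^{-2}$ implies the condition on $n$ in Proposition~\ref{prop:risk} and makes the stochastic error at most $\eps$. It remains to find an $M$ satisfying the other assumptions of that proposition. Lemma~\ref{lem:backward} is applied to $g/C$.

Let $\alpha>1/2$, and write $s_{q,i}$ for the types belonging to $G_{h_q}$. Since $\rho^\alpha>3^\chi$ and $h_q$ grows geometrically,
\begin{equation}\label{eq:cost}
\eps^{-\alpha/2}+\sum_{q=0}^K\sum_{i=1}^I\big(3^{\chi(I-i)}s_{q,i}^\alpha\big)^{1/2}
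\lesssim\sum_{q\ge0}h_q^{-\alpha/2}\sum_{m\ge0}(m+1)\Big(\frac{3^\chi}{\rho^\alpha}\Big)^{m/2}\lesssim(d/\eps)^{\alpha/2}.
\end{equation}
If $\alpha>1$, then $\chi=2$, and Lemmas~\ref{lem:approx}(iv) and~\ref{lem:backward}(i) allow $M=C\exp(C\delta(d/\eps)^\alpha)$.

If $1/2<\alpha\le1$, consider a sum $v$ of $k$ multiples of coordinate vectors, each of length at most $s$. Then
\[
1-\cos\langle v,x\rangle\le2(1\wedge|\langle v,x\rangle|)^\chi\le2k^{\chi-1}\sum_{l=1}^k(1\wedge s|x_{j_l}|)^\chi,
\]
so $-\operatorname{Re}\psi(v)\lesssim k^\chi s^\alpha$ by \eqref{eq:moments}. The function $(-\operatorname{Re}\psi)^{1/2}$ is subadditive. By Lemma~\ref{lem:approx}(iii) and \eqref{eq:cost}, we therefore have $-\operatorname{Re}\psi\lesssim(d/\eps)^\alpha$ at every frequency of $g$. As $\|g_k\|_\infty\le\|g\|_A\max_u|\varphi(u)|^{-k}$, the bound \eqref{eq:wiener} allows
\[
M=\exp\big(C\delta(d/\eps)^\alpha+C\sqrt d\log^2(d/\eps)\big).
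\]

If $0<\alpha<1/2$, Lemma~\ref{lem:backward}(ii) applies with $\log W=C_\eps\sqrt d$ and
\[
Q\le C_\eps\sum_i3^{I-i}(i\rho^i)^\alpha\le C_\eps\sqrt d.
\]
Since $\delta\le\sqrt\delta$, we can take $M=C\exp(C_\eps\sqrt{\delta d})$.

If $\alpha=0$, the same lemma applies with $Q=r+1$ and $\log W=Cr$, which allows $M=C\exp(Cr\sqrt\delta)$. The operator $\A$ also has norm at most $2\nu(\R^d)\le2Rd$ on bounded functions, which allows $M=C\exp(2R\delta d)$. The smaller choice is at most $C\exp(C\Pi)$, and we take this value. This proves the upper bounds.

For the claim in Remark~\ref{rem:gap}, let $\alpha\in[1/2,1)$ and use $G=G_h^K$ as in the second case, now with $\rho>9$ and $\rho^\alpha<9$. Then $\sum_i3^{I-i}s_i^{\alpha/2}\le C_\eps\sqrt d$, so Lemma~\ref{lem:backward}(i) allows $M=C\exp(C_\eps\delta d)$.

\subsubsection{The lower bound owed to dependent large jumps}

We take $a=\one$ and use two hypotheses. If their tail integrals differ by at least $8\eps$, then risk at most $\eps$ forces the total variation distance of the two samples to be at least $3/4$. Below, $\lambda\le1$ is a small constant, $V$ is uniform on $[1,2]^d$ and all random variables are independent.

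Let $m=\lfloor c_0\delta d\rfloor$ for a small $c_0$, let $c_2=\min\{c_1^2/16,\log2\}$ and suppose first that $c_2m\ge\log3$. Put
\[
\ell=\min\{\tfrac12\log(1/\eps),c_2m\},\qquad r=\lceil c_1\sqrt{m\ell}\rceil,\qquad b=2\e^2m/r.
\]
By \eqref{eq:degree}, no polynomial of degree less than $r$ approximates $\ind_{\{0\}}$ within $\e^{-\ell}$ on $\{0,\dots,m\}$. By duality, there is a signed measure $\xi$ on this set which annihilates these polynomials and satisfies $\|\xi\|_1=1$ and $\xi(0)\ge\e^{-\ell}$. Let $s=4\eps\e^\ell/\lambda$, which is at most $1$ for small $\eps_0$. Then $\pi_\pm=|\xi|\pm s\xi$ are probability measures.

A \emph{hit} is a vector with one nonzero entry, at a uniform position and uniform on $[-2,-1]$. Under the hypothesis $\pm$, let $L$ be compound Poisson with two kinds of jumps.
\begin{itemize}
\item Signal jumps arrive at rate $\lambda$. They equal $V$ plus a $\pi_\pm$-distributed number of hits.
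\item For each $k\ge1$, sums of $k$ hits arrive at rate $\lambda_k=\frac r{\delta k}(\frac b{1+b})^k$.
\end{itemize}
Among $k$ hits, the number in a given coordinate has second moment at most $k/d+k(k-1)/d^2$. For signal jumps this is at most $2$, and
\[
\sum_k\lambda_k\Big(\frac kd+\frac{k(k-1)}{d^2}\Big)=\frac{rb}{\delta d}\Big(1+\frac bd\Big)\le4\e^2c_0.
\]
So each component has intensity, absolute mean and variance at most $C(\lambda+c_0)$. Its Lévy density on $(0,\infty)$ is at most $\lambda$. For small $\lambda$ and $c_0$, both triplets lie in $\mathcal E_d(0,R)$, and hence in every class. A jump lies in $B_{\one}$ exactly if it is a signal jump without hits. The tail integrals thus differ by $2\lambda s\xi(0)\ge8\eps$.

The number of hits produced in one step by jumps of the second kind has the negative binomial law $\mu$ with generating function $(1+b(1-z))^{-r}$. We claim that
\begin{equation}\label{eq:damping}
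\|\xi*\mu\|_1\le\e^{-r}.
\end{equation}
Indeed,
\[
z^k=\sum_{i<r}\binom ki(z-1)^i+(z-1)^r\sum_{i=0}^{k-r}\binom{k-1-i}{r-1}z^i,
\]
and the coefficients of the last sum add up to $\binom kr$. The generating function of $\xi$ is therefore $(z-1)^r$ times a polynomial of weight at most $\binom mr\le(\e m/r)^r$. The power series
\[
\frac{1-z}{1+b(1-z)}=\frac1b\Big(1-\frac1{1+b(1-z)}\Big)
\]
has weight at most $2/b$. Hence $\|\xi*\mu\|_1\le(2\e m/(rb))^r=\e^{-r}$.

Let $H$ denote the Hellinger distance. Since $|\xi*\mu|\le|\xi|*\mu$, the bound \eqref{eq:damping} gives
\[
H^2(\pi_+*\mu,\pi_-*\mu)\le\sum_k\frac{4s^2(\xi*\mu)(k)^2}{2(|\xi|*\mu)(k)}\le2s^2\e^{-r}.
\]
Replacing one factor at a time yields $H^2(\pi_+^{*k}*\mu,\pi_-^{*k}*\mu)\le2k^2s^2\e^{-r}$. Given the number of signal jumps and the total number of hits, an increment has the same law under both hypotheses. The number of signal jumps has second moment at most $2\lambda\delta$. The squared Hellinger distance of the samples is thus at most $4\lambda Ts^2\e^{-r}$. Since $H$ dominates the total variation distance,
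\[
T^*(\eps)\ge c\eps^{-2}\e^{r-2\ell},\qquad\text{where}\qquad r-2\ell\ge\tfrac12c_1\sqrt{m\ell}\ge c\Pi.
\]

If $c_2m<\log3$, then $\Pi\le\delta d\le C$. In this case we omit the jumps of the second kind and take $\xi(0)=-\xi(1)=1/2$ and $s=8\eps/\lambda$. The same argument gives $T^*(\eps)\ge c\eps^{-2}$. This proves the lower bound in (M) and the term $\eps^{-2}$ in (S).

\subsubsection{The lower bound owed to a common factor}

For $\alpha=0$ nothing remains to be shown. Let $Z$ be a real Brownian motion with variance $\lambda$ if $\alpha=2$. For $0<\alpha<2$, let it be the symmetric pure jump Lévy process with Lévy density $\lambda|t|^{-1-\alpha}\ind_{\{|t|\le1/4\}}$, whose exponent is
\[
\psi_Z(u)=-2\lambda|u|^\alpha\int_0^{|u|/4}(1-\cos t)t^{-1-\alpha}\,\dd t.
\]
In both cases $\psi_Z(u)\le-c|u|^\alpha$ and $|\psi_Z'(u)|\lesssim|u|^{\alpha-1}$ for $|u|\ge1$.

Let $\xi$ now be a real even Schwartz function with $\|\xi\|_{L^1}=2$, whose Fourier transform $\F\xi$ is nonnegative and supported in $\{1\le|u|\le2\}$. Then
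\[
\int\xi(t)\,\dd t=0\qquad\text{and}\qquad\int|t|\xi(t)\,\dd t=-\frac1\pi\int\F\xi(u)u^{-2}\,\dd u<0.
\]
For $h\le1$, let $\pi_\pm$ be the probability laws whose densities are the positive and negative parts of $h^{-1}\xi(\cdot/h)$. Under the hypothesis $\pm$, let $L$ be the sum of $Z\one$ and a compound Poisson process with rate $\lambda$ and jumps $V+\Theta\one$, where $\Theta\sim\pi_\pm$. For small $\lambda$, both triplets lie in $\mathcal E_d(\alpha,R)$.

Given $\Theta=t$, such a jump lies in $B_{\one}$ with probability $\Phi(t)=(1-t_-)_+^d$, and $|\Phi(t)-1+dt_-|\le d^2t^2/2$ for all $t$. The tail integrals therefore differ by
\[
\lambda\Big|\int\xi(t)\Phi(ht)\,\dd t\Big|\ge c\,dh-Cd^2h^2.
\]
This is at least $8\eps$ for $h=C'\eps/d$, if $C'$ is large and then $\eps_0$ is small.

Put $w=\delta h^{-\alpha}$, and let $\mu$ be the law of $Z_\delta$. After rescaling by $h$, the measure $(\pi_+-\pi_-)*\mu$ has Fourier transform $f(u)=\F\xi(u)\exp(\delta\psi_Z(u/h))$. By the Cauchy--Schwarz inequality and Plancherel's theorem,
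\[
\|(\pi_+-\pi_-)*\mu\|_1\lesssim\|f\|_{L^2}+\|f'\|_{L^2}\lesssim(1+w)\e^{-cw}\lesssim\e^{-cw/2}.
\]
Given $k$ compound Poisson jumps in one step, replacing one $\Theta$ at a time bounds the total variation distance of the increments by $Ck\e^{-cw/2}$. The distance of the samples is thus at most $CT\e^{-cw/2}$. Hence $T^*(\eps)\ge c\exp(c\delta(d/\eps)^\alpha)$, which finishes the proof.\hfill\qed

\subsection{Proof of Corollary~\ref{cor:main}}

We use that $\mathcal R_n\le\eps$ if and only if $T\ge T^*(\eps)$, and that $\mathcal R_n\le R$. For $\alpha>1/2$ we have $\sqrt d\log^2(d/\eps)\lesssim(d/\eps)^\alpha$, so the extra term in (S) can be dropped when $\delta$ is fixed.

(i) Under \eqref{eq:criterion}, the upper bounds give $T^*(\eps)\le T^{o(1)}$ for each fixed $\eps$. If one of the two conditions fails, the corresponding lower bound exceeds $T$ along a subsequence, for a sufficiently small fixed $\eps$.

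(ii) Put $\eps=Ad(\delta/\log T)^{1/\alpha}$. For fixed $\delta$, the condition on $d\delta^{1/\alpha}$ eventually holds with $\omega=1/4$. If $\eps\le\eps_0$, then (S) gives $T^*(\eps)\le T^{1-2\omega+C/A^\alpha+o(1)}$, which is eventually less than $T$ for large $A$. For small $A$, the lower bound gives $T^*(\eps\wedge\eps_0)\ge cT^{c/A^\alpha}>T$ eventually.

(iii) For $\eps=AT^{-1/2}$, part (M) gives $cA^{-2}\e^{c\Pi}\le T^*(\eps)/T\le CA^{-2}\e^{C\Pi}$. Since $\eps\to0$, the quantity $\Pi$ is bounded if and only if $\delta d$ is.\hfill\qed

\subsection{Proof of Proposition~\ref{prop:uniform}}

The function $U$ is $R$-Lipschitz for $|\cdot|_1$, and $U\le R\eps$ outside $[1,\eps^{-1/2}]^d$. A grid of mesh $\eps/d$ in this cube has at most $\exp(Cd\log(d/\eps))$ points. Split the data into $J=\lceil C'd\log(d/\eps)\rceil$ blocks of horizon $T^*(\eps)$. At each grid point, take the median of $J$ independent estimators with risk at most $2\eps$ and truncate it to $[0,R]$. By the inequalities of Markov and Hoeffding, its error exceeds $8\eps$ with probability at most $\e^{-J/8}$. For large $C'$, all these errors are at most $8\eps$ with probability at least $1-\eps$. Extend the estimator by the nearest grid value inside the cube and by $0$ outside.\hfill\qed

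\subsection{Remaining proofs}

\subsubsection{Proof of Proposition~\ref{prop:risk}}

Let $P$ be the law of $Y_1$ and $\widehat P$ the empirical law of $Y_{N+1},\dots,Y_{2N}$. For $1\le k\le N$ and bounded measurable $f$ on $(\R^d)^k$,
\begin{equation}\label{eq:vstat}
\E\Big|\int f\,\dd(\widehat P-P)^{\otimes k}\Big|^2\le\|f\|_\infty^2(4\e k/N)^k.
\end{equation}
To see this, expand the left side as an average over $N^{2k}$ tuples of indices. A term vanishes if some index occurs exactly once, and it is at most $4^k\|f\|_\infty^2$ otherwise. The remaining tuples have at most $k$ distinct entries, so there are at most $\binom Nkk^{2k}\le(\e Nk)^k$ of them.

Put $\zeta=(\widehat\varphi-\varphi)/\varphi$ and $J=\lfloor N/(64\e M^2)\rfloor$. The assumption on $n$ gives $J\ge1$ and $\|g\|_A\le2^{J/2}$. At every frequency of $g$,
\begin{equation}\label{eq:neumann}
\frac{\ind_{\{|\widehat\varphi|\ge1/(2M)\}}}{\widehat\varphi}=\frac1\varphi\sum_{k=0}^{J-1}(-\zeta)^k+r_J\qquad\text{with}\qquad|r_J|\le2M|2\zeta|^J.
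\end{equation}
Indeed, if the indicator equals $1$, then $r_J=(-\zeta)^J/\widehat\varphi$. Otherwise $|\zeta|\ge1/2$, and $|r_J|\le M\sum_{k<J}2^{-k}|2\zeta|^J$.

Insert \eqref{eq:neumann} into \eqref{eq:estimator}. The term $k=0$ is $(N\delta)^{-1}\sum_{l\le N}Y_{l,1}g_1(Y_l)$. It has mean $\vartheta(g)$ and variance at most $CM^2/(N\delta)$, because $\E Y_{1,1}^2\lesssim\delta$. Up to its sign, the term $k\ge1$ is
\[
\int\frac1{N\delta}\sum_{l=1}^NY_{l,1}\,g_{k+1}(Y_l+y_1+\dots+y_k)\,(\widehat P-P)^{\otimes k}(\dd y_1,\dots,\dd y_k).
\]
The integrand is bounded by $SM^{k+1}$, where $S=(N\delta)^{-1}\sum_{l\le N}|Y_{l,1}|$ satisfies $\E S^2\lesssim1/\delta$. Condition on $Y_1,\dots,Y_N$ and apply \eqref{eq:vstat}. Since $4\e kM^2/N\le1/16$ for $k\le J$, the $L^2$-norms of these terms sum to at most
\[
\frac{CM}{\sqrt\delta}\sum_{k=1}^{J-1}\Big(\frac{4\e kM^2}N\Big)^{k/2}\lesssim\frac{M^2}{\sqrt{N\delta}}\sum_{k\ge1}\sqrt k\,4^{-k}.
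\]
Finally $|\widehat\eta|\le S$, and \eqref{eq:vstat} gives $\E[|\zeta(u)|^{2J}]^{1/2}\le4^{-J}$. The remainder therefore contributes at most
\[
C\|g\|_AM\delta^{-1/2}2^{-J}\lesssim M\delta^{-1/2}(J+1)^{-1/2}\lesssim M^2(N\delta)^{-1/2}.
\]
As $N\delta\ge T/3$, the assertion follows.\hfill\qed

\subsubsection{Proof of Lemma~\ref{lem:backward}}

(i) Put $\Lambda=(\sum_ls_l^{\alpha/2})^2$. We show that $\A g$ is a combination of weight at most $C\Lambda$ of chains with the same types $s_1,\dots,s_J$. Iteration then gives $\|\A^kg\|_\infty\le(C\Lambda)^k$, and summing the exponential series proves the claim.

We suppress the $V_l$ and write $O_l^y=O_l(x+y)$ and $D_l^y=O_l^y-O_l$. Expand the product of the $O_l+D_l^y$ and group the terms by the first and the last position of a factor $D^y$. This yields
\begin{align*}
g(x+y)-g(x)&=\sum_lO_J\cdots O_{l+1}D_l^yO_{l-1}\cdots O_1\\
&\quad+\sum_{l<l'}O_J\cdots O_{l'+1}D_{l'}^y\,O_{l'-1}^y\cdots O_{l+1}^y\,D_l^yO_{l-1}\cdots O_1.
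\end{align*}
For the compensator and the Gaussian part we use the product rule. Then $\A g$ consists of three kinds of terms.

First, there are the terms in which one query $O_l$ is replaced by $\A O_l$. The $j$-th block of $\A O_l$ is the $j$-th marginal generator applied to $O_l^{(j)}$. It has type $s_l$, and its norm is at most $Cs_l^\alpha$ by Bernstein's inequality, \eqref{eq:class} and \eqref{eq:moments}.

Second, for $l<l'$ there is the $\nu$-integral of the corresponding term in the double sum. Regard $D_l^y$ as the block diagonal operator with blocks
\[
H_j\to L^2(\nu;H_j'),\qquad v\mapsto\Big(y\mapsto\big(O_l^{(j)}(x_j+y_j)-O_l^{(j)}(x_j)\big)v\Big).
\]
Each block is a trigonometric polynomial of type $s_l$ in $x_j$, with squared norm at most
\[
\int(2\wedge s_l|t|)^2\,\nu_j(\dd t)\le4Rs_l^\alpha.
\]
The factors between $l$ and $l'$ act pointwise in $y$. Since $L^2(\nu;\bigoplus_jH_j)=\bigoplus_jL^2(\nu;H_j)$, they are again constant contractions or queries of unchanged type. Applying $D_{l'}^y$ and integrating over $y$ is a block diagonal operator of type $s_{l'}$. By the Cauchy--Schwarz inequality, its squared norm is at most $4Rs_{l'}^\alpha$. The whole term is therefore $4R(s_ls_{l'})^{\alpha/2}$ times a chain.

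Third, for $l<l'$ there is the Gaussian cross term
\[
\sum_{k=1}^dO_J\cdots(\partial_{v_k}O_{l'})\cdots(\partial_{v_k}O_l)\cdots O_1,
\]
where $v_1,\dots,v_d$ are the columns of $\Sigma^{1/2}$. It is treated in the same way, with $\C^d$ in place of $L^2(\nu)$. The blocks at position $l$ have squared norm at most $\Sigma_{jj}s_l^2\le Rs_l^\alpha$, and likewise at $l'$. The weights of all terms add up to at most $C\Lambda$.

\medskip
(ii) Consider one of the products, and let $\sigma_j=\sum_{l:j_l=j}s_l$. Every trigonometric polynomial $f$ with frequencies in $\prod_j[-\sigma_j,\sigma_j]$ satisfies
\[
|f(x+y)-f(x)|\le\|f\|_\infty\sum_j(2\wedge\sigma_j|y_j|).
\]
By \eqref{eq:moments} and the subadditivity of $s\mapsto s^\alpha$, we get $\|\A f\|_\infty\le CQ\|f\|_\infty$. The operator $\A$ creates no new frequencies. For fixed $x$, the entire function $\Psi(z)=\e^{z^2\A}g(x)$ thus satisfies $|\Psi(z)|\le W\exp(CQ|z|^2)$. For real $z$ it is an expectation of $g$, so $|\Psi(z)|\le1$.

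Apply the two-constants theorem in the upper half-disc of radius $\varrho=(t+Q^{-1}\log W)^{1/2}$. Seen from $\ii\sqrt t$, the arc has harmonic measure $\frac4\pi\arctan(\sqrt t/\varrho)$. Hence
\[
\log|\e^{-t\A}g(x)|=\log|\Psi(\ii\sqrt t)|\le\frac{4\sqrt t}{\pi\varrho}\big(\log W+CQ\varrho^2\big)\lesssim\sqrt{tQ\log W}+tQ.
\]

For the last assertion, let $u$ be a frequency of $g$. The character $\e^{\ii\langle u,\cdot\rangle}$ is a product of univariate characters of types $s_l$. It therefore satisfies the same assumptions as $g$, in (i) and in (ii).\hfill\qed

\subsubsection{Proof of Lemma~\ref{lem:approx}}

Let $\tau_i$ be the convolution of the $8X$-periodic indicator of $[-3X,\ell_i]$ with the Jackson kernel of type $s_i$. For large $C_0$, Chebyshev's inequality gives
\begin{equation}\label{eq:filters}
1-\tau_i\le\frac1{8\min\{i,I+1-i\}^2}\quad\text{on }[-X,0],\qquad
\tau_i(t)\le4(1\wedge\ell_i^2/t^2)\quad\text{on }(0,X].
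\end{equation}
Put $b_i(x)=d^{-1}\sum_{j=1}^d\prod_{l\le i}\tau_l(x_j)$, so that $1\ge b_1\ge\dots\ge b_I\ge0$. Starting from $A_0=1$, define
\[
p_i=A_{i-1}b_i,\qquad A_i=A_{i-1}(3-4p_i)^2,\qquad G_h=9^{-I}A_I=\prod_{i=1}^I\big(1-\tfrac43p_i\big)^2.
\]
The map $p\mapsto p(3-4p)^2$ sends $\sin^2\theta$ to $\sin^23\theta$. By induction, $p_i\in[0,1]$ and
\begin{equation}\label{eq:invariant}
A_ib_i=p_i(3-4p_i)^2\le1,
\end{equation}
because $p_{i+1}\le A_ib_i$. In particular, $A_i\le9^i$ and $0\le G_h\le1$.

(i) If $x_j\in[-X,0]$, then \eqref{eq:filters} gives $\prod_l\tau_l(x_j)\ge1-\pi^2/24\ge1/2$. So $b_I\ge1/(2d)$, and \eqref{eq:invariant} yields $G_h\le2d\,9^{-I}\le1/4$.

(ii) We have
\[
1-G_h(x)\le\frac83\sum_ip_i\le\frac8{3d}\sum_i9^{i-1}\sum_j\tau_i(x_j).
\]
Now use \eqref{eq:filters} and $9^I<72d$.

(iii) Each $b_i$ has weight $1$. If $W_{i-1}\ge1$ bounds the weight of $A_{i-1}$, then $W_i=49W_{i-1}^3$ bounds that of $A_i$. With $W_0=1$ this gives $7W_I=7^{3^I}$. The number $k_i$ of factors with index $l$ in a product occurring in $A_i$ is zero for $i<l$, and its maximum satisfies $k_i\le3k_{i-1}+2$. Hence $k_I<3^{I-l+1}$.

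(iv) By the Fejér--Riesz theorem, $\tau_i=|f_i|^2$ and $1-\tau_i=|\tilde f_i|^2$ for trigonometric polynomials $f_i,\tilde f_i$ of type $s_i$. We work on $\C^d\otimes(\C^2)^{\otimes I}$. Let $e_1,\dots,e_d$ be the basis of $\C^d$ and $o$ the first basis vector of $\C^2$. On the block $e_j\otimes(\C^2)^{\otimes I}$, let $O_i(x)$ apply the unitary matrix
\[
\begin{pmatrix}f_i(x_j)&-\overline{\tilde f_i(x_j)}\\ \tilde f_i(x_j)&\overline{f_i(x_j)}\end{pmatrix}
\]
to the $i$-th copy of $\C^2$. Then $O_i$ and $O_i^*$ are queries of type $s_i$. Let $P_i$ project each of the first $i$ copies of $\C^2$ onto $o$, and put $w=d^{-1/2}\sum_je_j\otimes o^{\otimes I}$. Define unitary operators by $S_0=\Id$ and
\[
T_i=O_iS_{i-1},\qquad S_i=T_i(2ww^*-\Id)T_i^*(\Id-2P_i)T_i.
\]
For $v=T_iw$ we have
\[
S_iw=(2vv^*-\Id)(v-2P_iv)=(1-4|P_iv|^2)v+2P_iv,
\]
and thus $P_iS_iw=(3-4|P_iv|^2)P_iv$. Since $P_iO_i=P_iO_iP_{i-1}$, induction gives
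\[
P_iT_iw=\prod_{l<i}(3-4p_l)\cdot d^{-1/2}\sum_j\Big(\prod_{l\le i}f_l(x_j)\Big)e_j\otimes o^{\otimes I}\qquad\text{and}\qquad|P_iT_iw|^2=p_i.
\]
Therefore $1-\frac43p_i=w^*T_i^*(\Id-\frac43P_i)T_iw$. This is a chain, because $\Id-\frac43P_i$ is a contraction. For $l\le i$, the operator $T_i$ contains $3^{i-l}$ factors $O_l$ or $O_l^*$. So $G_h$ is a chain with at most $4\sum_{i=l}^I3^{i-l}\le6\cdot3^{I-l}$ queries of type $s_l$.\hfill\qed

\end{document}
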